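# Global minimax theory of hazard estimation: sharp constants, limits of linear estimates and a new second-order rate

Claude

*Autonomous unpublished manuscript*

**Abstract** A lifetime is observed without censoring, and its hazard rate on a fixed interval belongs to one of the two global Sobolev classes of integer order $\alpha\ge1$ studied by Efromovich (2016). Four asymptotic results on the MISE are proved. (i) For the second class the published lower bound is not sharp. The sharp constant is found, and its ratio to the published one grows exponentially with the radius of the class. (ii) Estimators linear in the Nelson–Aalen process attain this constant if and only if the radius does not exceed a critical value. As the radius grows they lose an unbounded factor. (iii) For both classes the minimax MISE of the cumulative hazard is $vn^{-1}-\kappa n^{-(2\alpha+3)/(2\alpha+2)}(1+o(1))$, where $\kappa>0$ is identified through a Lagrange multiplier. The second term is of larger order than the gain $n^{-(2\alpha+2)/(2\alpha+1)}$ in the local regret. (iv) One data-driven estimator attains the constant in (i), and its integral attains both terms in (iii).

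**Keywords** Adaptation · Cumulative hazard · Linear minimax · Pinsker constant · Second-order efficiency

## 1 Introduction

Consider a sample $X_1,\dots,X_n$ of lifetimes with hazard rate $h$ and survivor function $G$. Shift the time axis so that the unit interval of interest is $[0,1]$, and let $g=G(0)\in(0,1]$ be the probability of reaching it. On this interval set
$$
\Lambda(x)=\int_0^xh(t)\,dt,\qquad G(x)=ge^{-\Lambda(x)},\qquad D_h(x)=h(x)/G(x).
$$
The function $D_h/n$ plays the role of the noise variance. Two functionals of it govern the estimation of $h$ and of $\Lambda$, respectively:
$$
d(h)=\int_0^1D_h=\frac{e^{\Lambda(1)}-1}{g},\qquad V(h)=\int_0^1\!\int_0^xD_h(t)\,dt\,dx=\frac1g\int_0^1(e^{\Lambda(x)}-1)\,dx. \tag{1}
$$

Efromovich (2016) extended the theory of Pinsker (1980) and Golubev (1991) to the mean integrated squared error (MISE) of hazard rate estimators. For two global Sobolev classes he proposed sharp constants, together with linear estimators that attain them. He also conjectured that his methodology leads to a second-order theory for the cumulative hazard. Truncated and censored data were treated later by Efromovich and Chu (2018).

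The aim of this paper is to determine how far the global results can be improved. A global class gives nature a budget of Sobolev energy, and in the hazard model this budget has two uses. Energy at high frequencies makes $h$ rough. Energy at low frequencies increases the noise. All our results come from finding how nature divides the budget.

For the hazard rate, the best division gives a larger constant than the published one. A linear estimator, moreover, has to be tuned before the division is known. Beyond a critical radius nature profits by randomizing the division, and linear estimators cease to be asymptotically minimax. This happens although the loss is quadratic and the class consists of the nonnegative functions in an ellipsoid. The convexification behind the effect is related to the quadratic hulls of Donoho et al. (1990), but here it is caused by the dependence of the noise on $h$.

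For the cumulative hazard the division changes a rate. Second-order minimax theory for an integrated curve goes back to Golubev and Levit (1996), who treated a distribution function. It was continued by Efromovich (2001), by Dalalyan and Kutoyants (2004) for diffusions, and by Gasparyan and Kutoyants (2017) for Poisson processes. That theory studies a regret: the first-order variance is subtracted from the risk before the supremum is taken. Raising the variance is then of no use to nature, and the gain is of order $n^{-(2\alpha+2)/(2\alpha+1)}$. We expand the minimax risk itself. Nature now spends almost the whole budget on the variance, and the second term has the order $n^{-(2\alpha+3)/(2\alpha+2)}$. We know of no earlier expansion of this kind over a Sobolev class. A relative with a scalar estimand is the $n^{-4/3}$ term that Sudijono et al. (2026) found for randomized experiments, which is also caused by a variance that falls linearly from its maximum.

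**Remark 1** Several tools are borrowed. The general lower bounds use the van Trees inequality (Gill and Levit 1995), as in Golubev and Levit (1996). The prior spreads its energy in proportion to the noise variance, as in Efromovich (2016). The estimator is a version of the blockwise shrinkage of Efromovich (1985), and Dalalyan (2007) used such shrinkage for second-order adaptation in a shift model.

Section 2 states the lower bounds and Section 3 shows that they are attained. Section 4 gives numerical values, Section 5 is a discussion, and Section 6 contains the proofs.

## 2 Lower minimax bounds

Let $\alpha$ be a positive integer and $\omega_j=\pi j$. Put $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos\omega_jx$ for $j\ge1$. The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Write $\theta_j=\langle h,\varphi_j\rangle$ and $|h|_\alpha^2=\sum_{j\ge1}\omega_j^{2\alpha}\theta_j^2$. For positive $Q,Q_0,c$ the two global classes are
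$$
\mathcal S_1=\{h\ge0:\ |h|_\alpha^2\le Q,\ \theta_0\le Q_0\},\qquad \mathcal S_2=\{h\ge0:\ c\|h\|^2+|h|_\alpha^2\le Q\}.
$$
These are classes (4) and (7) of Efromovich (2016), with the zero function added to the first and $c_2=1$ in the second. Neither change affects the results. The number $g$ is fixed, and the distribution is otherwise unrestricted outside $[0,1]$. In all lower bounds the estimator may know $g$ and the class; in Efromovich's terminology it is a dealer-estimator.

Introduce the bilinear form
$$
\mathcal E(h,f)=\sum_{j\ge0}(c+\omega_j^{2\alpha})\langle h,\varphi_j\rangle\langle f,\varphi_j\rangle,\qquad \mathcal E(h)=\mathcal E(h,h),
$$
with $c=0$ unless the class is $\mathcal S_2$. Set
$$
\beta_0=\frac{\alpha}{\pi(\alpha+1)(2\alpha+1)},\qquad \beta_1=\frac{\alpha+1}{\pi\alpha(2\alpha+1)}.
$$
Pinsker's cutoff and risk for energy $q$ and noise level $d/n$ are
$$
W_n(q,d)=\Big(\frac{nq}{\beta_0d}\Big)^{\frac1{2\alpha+1}},\qquad R_n(q,d)=(2\alpha+1)\,q^{\frac1{2\alpha+1}}\Big(\frac{\beta_0d}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}.
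$$
Note that $R_n=(2\alpha+1)\beta_0dW_n/n$.

We start with the hazard rate and the class $\mathcal S_2$, whose radius is $r=(Q/c)^{1/2}$. A constant hazard rate $z\in[0,r]$ leaves the energy $q_z=c(r^2-z^2)$ unspent and has $d(z)=d_z=(e^z-1)/g$. Let $z_*$ be the positive root of
$$
z^2+\alpha^{-1}z(1-e^{-z})=r^2. \tag{2}
$$

**Theorem 1** (Global Minimax for the Hazard Rate) *Put $R_n^*=\max_{0\le z\le r}R_n(q_z,d_z)$. The maximum is attained only at $z_*$, and*
$$
\inf_{\check h}\sup_{h\in\mathcal S_2}E_h\|\check h-h\|^2\ge R_n^*(1+o(1)).
$$

The bound in Theorem 2 of Efromovich (2016) is $R_n^E=R_n(q_{z_E},d_{z_E})$, where $z_E$ solves $z^2+\alpha^{-1}z(e^z-1)=r^2$. Since $z_E<z_*$, that bound is valid but never sharp. Hence Theorems 5 and 7 of that paper do not hold as stated for $\mathcal S_2$. We shall see that $\ln(R_n^*/R_n^E)\sim2\alpha r/(2\alpha+1)$ as $r\to\infty$.

Replacing $z_E$ by $z_*$ does not in general repair the linear estimator. Let $Y(t)=\#\{l:X_l\ge t\}$ and $N(t)=\#\{l:0\le X_l\le t\}$, and let $\hat\Lambda(x)=\int_0^xY^{-1}dN$ be the Nelson–Aalen estimator. Call an estimator *linear* if
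$$
\check h(x)=b(x)+\int_0^1K(x,t)\,d\hat\Lambda(t), \tag{3}
$$
where $b$ and $K$ are nonrandom and square integrable. They may depend on $n$ and on the class. This covers Pinsker's estimators and kernel smoothers with any nonrandom variable bandwidth. For a probability measure $\mu$ on $[0,r]$ put $q_\mu=\int q_z\,d\mu$ and $d_\mu=\int d_z\,d\mu$.

**Theorem 2** (Linear Minimax) *Put $R_n^L=\max_\mu R_n(q_\mu,d_\mu)$. Then*
$$
\inf_{\check h\ \mathrm{linear}}\ \sup_{h\in\mathcal S_2}E_h\|\check h-h\|^2\ge R_n^L(1+o(1)).
$$
*The ratio $R_n^L/R_n^*$ depends only on $\alpha$ and $r$. It equals one if and only if*
$$
2\alpha(e^r-1)\le(2\alpha+1)(e^{z_*}-1). \tag{4}
$$
*Condition (4) is equivalent to $r\le r_\alpha$, where $1<r_\alpha^2<1+(1-e^{-1})/\alpha$. As $r\to\infty$, the ratio is of exact order $r^{1/(2\alpha+1)}$.*

Now consider the cumulative hazard, and let $\mathcal S$ be either $\mathcal S_1$ or $\mathcal S_2$. The MISE of $\hat\Lambda$ is $V(h)/n+O(n^{-2})$. Put
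$$
v=\max_{h\in\mathcal S}V(h),\qquad \mathcal M=\{h\in\mathcal S:V(h)=v\}.
$$
The derivative of $V$ in a direction $\gamma$ is $V'(h)\gamma=\int_0^1G(x)^{-1}\int_0^x\gamma(t)\,dt\,dx$. Call $\gamma$ *admissible for $h$* if it is infinitely differentiable, has zero integral, and has compact support in $\{x\in(0,1):h(x)>0\}$.

**Lemma 1** *The set $\mathcal M$ is nonempty and compact in $C[0,1]$. Each $h\in\mathcal M$ satisfies $\mathcal E(h)=Q$, and there is a unique number $\lambda(h)$ such that*
$$
V'(h)\gamma=2\lambda(h)\,\mathcal E(h,\gamma)\quad\text{for all admissible }\gamma. \tag{5}
$$
*The function $\lambda$ is positive and continuous on $\mathcal M$.*

Thus $\lambda(h)$ is the amount of variance that nature gives up per unit of released energy.

**Theorem 3** (Global Minimax for the Cumulative Hazard) *For $\mathcal S=\mathcal S_1$ and for $\mathcal S=\mathcal S_2$,*
$$
\inf_{\check\Lambda}\sup_{h\in\mathcal S}E_h\|\check\Lambda-\Lambda\|^2\ge\frac vn-\kappa\,n^{-\frac{2\alpha+3}{2\alpha+2}}(1+o(1)), \tag{6}
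$$
*where*
$$
\kappa=\frac{2(\alpha+1)^2}{\pi\alpha(2\alpha+1)}\ \min_{h\in\mathcal M}d(h)\,\lambda(h)^{\frac1{2\alpha+2}}>0.
$$

The maximizer of $V$ need not be unique, and it may vanish on part of the interval.

For comparison we record the local bound, which is the hazard analogue of the result of Golubev and Levit (1996). Take a pivot $h_0$ with $\min h_0>0$ and $|h_0|_\alpha<\infty$. Let $n^{-1/5}\le\rho_n\to0$ and set
$$
\mathcal S_{\rm loc}=\{h\ge0:\ |h-h_0|_\alpha^2\le Q,\ \|h-h_0\|_\infty\le\rho_n\}.
$$

**Theorem 4** (Local Regret)
$$
\inf_{\check\Lambda}\sup_{h\in\mathcal S_{\rm loc}}\Big[E_h\|\check\Lambda-\Lambda\|^2-\frac{V(h)}n\Big]\ge-(2\alpha+1)\,Q^{-\frac1{2\alpha+1}}\Big(\frac{\beta_1d(h_0)}n\Big)^{\frac{2\alpha+2}{2\alpha+1}}(1+o(1)). \tag{7}
$$

## 3 Efficient and adaptive estimation

None of the four bounds can be raised. Put $\hat\theta_j=\int_0^1\varphi_j\,d\hat\Lambda$ and $\hat d=n\int_0^1Y^{-2}dN$. These are statistics (14) and (29) of Efromovich (2016).

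**Theorem 5** (Sharpness of the Linear Bound) *Let $\mu$ attain the maximum in Theorem 2, and let $W=W_n(q_\mu,d_\mu)$. The maximal MISE over $\mathcal S_2$ of the estimator $\sum_j(1-(\omega_j/W)^\alpha)_+\hat\theta_j\varphi_j$ is $R_n^L(1+o(1))$.*

The other three bounds are attained by a single estimator, which we define for large $n$. Put $\ell=\ln n$. Starting at $\lceil\ell^{10}\rceil$, divide the integers into consecutive blocks, so that a block which starts at $j$ has $\lfloor j/\ell\rfloor$ elements. Stop with the block that contains $\lfloor n^{2/5}\rfloor$, and let $J$ be its last element.

For a block $B$ of length $L$ write $\hat\theta_B=(\hat\theta_j)_{j\in B}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto the hyperplane orthogonal to $((-1)^jj^{-2})_{j\in B}$. With $|\cdot|$ the Euclidean norm, set $S=n|\Pi\hat\theta_B|^2/L$ and
$$
\tilde\theta_B=\hat\theta_B-u\,\Pi\hat\theta_B,\qquad u=\begin{cases}1,&S\le\hat d+1/\ell,\\ \hat d/S,&\hat d+1/\ell<S\le\ell,\\ 0,&\text{otherwise.}\end{cases} \tag{8}
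$$
Put $\tilde\theta_j=\hat\theta_j$ below the first block and $\tilde\theta_j=0$ for $j>J$. Define
$$
\tilde h=\sum_j\tilde\theta_j\varphi_j,\qquad \tilde\Lambda(x)=\int_0^x\tilde h(t)\,dt.
$$
Because of $\Pi$, the shrinkage does not interact with the error of $\hat\theta_0$ after integration. The estimator uses no parameter of any class.

**Theorem 6** (Adaptive Efficiency) *For every positive integer $\alpha$ and all parameters of the classes,*
$$
\sup_{h\in\mathcal S_2}E_h\|\tilde h-h\|^2=R_n^*(1+o(1)),
$$
*and for $\mathcal S=\mathcal S_1$ and $\mathcal S=\mathcal S_2$,*
$$
\sup_{h\in\mathcal S}E_h\|\tilde\Lambda-\Lambda\|^2=\frac vn-\kappa\,n^{-\frac{2\alpha+3}{2\alpha+2}}(1+o(1)).
$$
*The estimator $\tilde\Lambda$ also attains (7). The maximal MISE of $\tilde h$ over $\mathcal S_1$ is at most $R_n(Q,(e^{Q_0}-1)/g)(1+o(1))$, which is the lower bound in Theorem 1 of Efromovich (2016).*

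## 4 Numerical illustration

Table 1 evaluates the constants for $\mathcal S_2$ with $\alpha=1$, where the critical radius is $r_1\approx1.18$. The entries are rounded values of the formulas of Section 2, not simulation results.

**Table 1** Ratios of asymptotic risks for $\alpha=1$

| $r$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Minimax risk to published bound, $R_n^*/R_n^E$ | 1.05 | 1.20 | 2.92 | 30.1 |
| Linear minimax risk to minimax risk, $R_n^L/R_n^*$ | 1 | 1.04 | 1.29 | 1.60 |

## 5 Discussion

**The earlier constant** The discrepancy with Efromovich (2016) has two separate causes. First, a factor $e^z$ is missing from the derivative computed after his formula (122). Second, the cutoff in his (121) depends on the unknown $\theta_0$, whereas the cutoff in (123) is fixed. The passage from one to the other exchanges a maximum and a minimum. Theorem 2 shows that the exchange is legitimate exactly when $r\le r_\alpha$. Neither point concerns his other three classes.

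**Least favorable hazard rate** When $h$ is estimated over $\mathcal S_2$, nature perturbs a constant hazard rate. When $\Lambda$ is estimated, the pivot belongs to $\mathcal M$ and is never constant, since for a constant the right side of (5) vanishes and the left side does not. Nature takes energy of order $n^{-1/(2\alpha+2)}$ from this pivot and places it at frequencies of order $n^{1/(2\alpha+2)}$.

**Global and local criteria** For the hazard rate, Efromovich (2016) found that global and local approaches give different constants. For the cumulative hazard, the global risk and the local regret have different second-order rates. When $\alpha=1$ these are $n^{-5/4}$ and $n^{-4/3}$.

**Scope** The results are asymptotic, with the parameters of the classes held fixed. The tuning sequences in (8) were chosen for the proofs and are not meant for small samples. Censoring is not treated.

## 6 Proofs

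Generic positive constants are denoted by $C$, and $n$ is sufficiently large. The space $H^1$ has the norm $(\|f\|^2+\|f'\|^2)^{1/2}$, and $\|f'\|=|f|_1$. Put $s_j(x)=\sqrt2\sin\omega_jx$. By Bernstein's inequality, the supremum norm of a cosine polynomial of degree $m$ is at most twice its largest absolute value on a grid of $Cm$ equidistant points. We call this the *grid bound*.

Let $\mathcal H$ be any set of nonnegative functions on which $\theta_0+|h|_\alpha$ is bounded. On $\mathcal H$ the function $G$ is bounded away from zero and $D_h$ is bounded in $H^1$. Hence, uniformly on $\mathcal H$,
$$
\int_0^1D_h\varphi_j^2=d(h)+O(1/j). \tag{9}
$$
The process $M(t)=N(t)-\int_0^tYh$ is a martingale with predictable variation $\int_0^tYh$ (Andersen et al. 1993), and
$$
d\hat\Lambda-h\,dt=I(Y>0)Y^{-1}dM-I(Y=0)h\,dt.
$$
Since $Y(t)$ is binomial, $E\{I(Y>0)/Y\}=(nG)^{-1}(1+O(1/n))$ and $\Pr(Y(1)=0)\le e^{-n/C}$. For estimator (3), the term with $I(Y=0)$ has mean squared norm at most $Ce^{-n/C}\iint K^2D_h$, by the Cauchy–Schwarz inequality. Therefore, uniformly in $b$, $K$ and $h\in\mathcal H$,
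$$
E_h\|\check h-h\|^2=(1+O(1/n))\Big[\|b+Kh-h\|^2+\frac1n\iint K^2(x,t)D_h(t)\,dt\,dx\Big], \tag{10}
$$
where $K$ also denotes the integral operator. The same calculation gives
$$
E_h\|\hat\Lambda-\Lambda\|^2=V(h)/n+O(n^{-2}),\qquad \sup_jE_h(\hat\theta_j-\theta_j)^2\le C/n. \tag{11}
$$

**Proof of Lemma 1** The class is bounded in $H^1$, and it is closed under uniform limits by Fatou's lemma. So it is compact in $C[0,1]$, and $\mathcal M$ is nonempty and compact.

Let $h\in\mathcal M$; then $h\not\equiv0$. Suppose that $\gamma$ is admissible and $\mathcal E(h,\gamma)=0$. Then $(h+s\gamma)/(1+Cs^2)\in\mathcal S$ for small $s$ of either sign, and so $V'(h)\gamma=0$. Hence (5) holds for some number $\lambda(h)$.

Now let $\gamma$ be the derivative of a nonzero, nonnegative smooth bump supported in $\{x\in(0,1):h(x)>0\}$. Then $V'(h)\gamma>0$, so $\mathcal E(h,\gamma)\ne0$ and $\lambda(h)$ is unique. For all small $s>0$ the function $h+s\gamma$ must violate the energy constraint. This gives $\mathcal E(h)=Q$, $\mathcal E(h,\gamma)>0$ and $\lambda(h)>0$.

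The same $\gamma$ is admissible for all functions uniformly close to $h$. Both $V'(h)\gamma$ and $\mathcal E(h,\gamma)=\langle h,c\gamma+(-1)^\alpha\gamma^{(2\alpha)}\rangle$ are continuous in $h\in C[0,1]$. Hence $\lambda$ is continuous. □

Theorems 1, 3 and 4 rest on the next lemma. It allows the pivot to approach zero, which is needed for Theorem 3.

**Lemma 2** *Let $W\asymp n^\nu$ with $0<\nu\le1/3$, and put $\eta=n^{-1/2}W^{3/4}\ln n$. Let $h_*\ge0$ satisfy $|h_*|_\alpha<\infty$ and $d:=d(h_*)>0$. Suppose that $h_n\to h_*$ in $H^1$ and*
$$
\liminf_n W\min h_n>0,\qquad \eta+W\eta^2=o(\min h_n). \tag{12}
$$
*Fix $i\in\{0,1\}$ and $\varepsilon>0$. For large $n$ there is a random cosine polynomial $f$, distributed as $-f$, that always satisfies*
$$
\|f\|_\infty\le\eta,\qquad \mathcal E(f)\le(\beta_i+\varepsilon)\,dW^{2\alpha+1}/n,\qquad |\mathcal E(h_*,f)|\le\varepsilon W^\alpha n^{-1/2}, \tag{13}
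$$
*and such that, under the prior $h=h_n+f$, the Bayes risk of every estimator obeys*
$$
nE\|\check h-h\|^2\ge[(2\alpha+1)\beta_0-\varepsilon]\,dW\qquad\text{if }i=0, \tag{14}
$$
$$
nE\|\check\Lambda-\Lambda\|^2\ge V(h_n)-[(2\alpha+1)\beta_1+\varepsilon]\,d/W\qquad\text{if }i=1. \tag{15}
$$

**Proof** *Step 1: a Gaussian polynomial.* For a small $\delta>0$ define
$$
t(y)=\min\{(y^{-\alpha-i}-1)_+,\ \delta^{-1}y^{-3/2}\}+\delta y^{-3/2},\qquad 0<y\le2.
$$
As $\delta\to0$ we have $\pi^{-1}\int_0^2y^{2\alpha}t\,dy\to\beta_i$, and
$$
\frac1\pi\int_0^1\frac{t\,dy}{1+t}\to(2\alpha+1)\beta_0\quad(i=0),\qquad \frac1\pi\Big[1+\int_0^1\frac{dy}{y^2(1+t)}\Big]\to(2\alpha+1)\beta_1\quad(i=1). \tag{16}
$$
Choose a strictly positive cosine polynomial $\tau$, of degree $p$, with $\tau^2\ge D_{h_*}$ and $\|\tau\|^2\le d+\delta$. Fix $\delta$ small in terms of $\varepsilon$. For $j\ge0$ with $\omega_{j+1}\le2W$ put $t_j=t(\omega_{j+1}/W)$, so that $t_j\asymp(W/(j+1))^{3/2}$. Let
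$$
f_\zeta=\sum_j\zeta_je_j,\qquad e_j=(t_j/n)^{1/2}\tau\varphi_j,
$$
where for the moment $\zeta$ is a standard normal vector.

Since $\sum t_j\le CW^{3/2}$, the grid bound and the Gaussian maximal inequality give $E\|f_\zeta\|_\infty^2=o(\eta^2)$.

The cosine coefficients of $\tau\varphi_j$ vanish outside $[j-p,j+p]$, and $\|\tau\varphi_j\|=\|\tau\|$ for $j>p$. Thus
$$
E\,\mathcal E(f_\zeta)=\Big(\frac{\|\tau\|^2}\pi\int_0^2y^{2\alpha}t\,dy+o(1)\Big)\frac{W^{2\alpha+1}}n.
$$
The matrix $\mathcal E(e_j,e_k)$ vanishes for $|j-k|>2p$, and its entries are $O(W^{2\alpha}/n)$. So the variance of $\mathcal E(f_\zeta)$ is $O(W^{4\alpha+1}/n^2)$, which is negligible relative to the squared mean.

Further, $\mathcal E(h_*,\tau\varphi_j)^2\le C(j+1)^{2\alpha}b_j$, where the numbers $b_j=\sum_{|k-j|\le p}(c+\omega_k^{2\alpha})\langle h_*,\varphi_k\rangle^2$ are summable. By dominated convergence,
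$$
E\,\mathcal E(h_*,f_\zeta)^2\le\frac{CW^{2\alpha}}n\sum_{\omega_{j+1}\le2W}\Big(\frac{j+1}W\Big)^{2\alpha-3/2}b_j=o(W^{2\alpha}/n).
$$

Let $\mathcal N$ be the norm whose unit ball is the set of $\zeta$ for which $f_\zeta$ satisfies (13). We have shown that $E\mathcal N(\zeta)^2\le C$ and that $\Pr(\mathcal N(\zeta)<1-\delta_1)\to1$ for some fixed $\delta_1>0$.

*Step 2: truncation and the van Trees inequality.* Conditioning on $\langle b,\zeta\rangle$ and using Jensen's inequality gives $\mathcal N(b)^2\le|b|^2E\mathcal N(\zeta)^2\le C|b|^2$ for every vector $b$. So the function $\chi=\min\{1,(1-\mathcal N)_+/\delta_1\}$ is Lipschitz, with a constant that does not depend on $n$.

The prior for $\zeta$ is the normal density multiplied by $\chi^2/E\chi^2$, and $f=f_\zeta$. This prior is symmetric and guarantees (13). With expectations taken under the normal law, its Fisher information in direction $b$ is
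$$
E\big(2\partial_b\chi-\chi\langle b,\zeta\rangle\big)^2/E\chi^2\le(1+o(1))|b|^2,
$$
uniformly in $b$. Indeed, $\chi=1$ and $\partial_b\chi=0$ on the set $\{\mathcal N<1-\delta_1\}$.

From now on $E$ refers to the prior and the sample. Keep the hazard rate fixed outside $[0,1]$. The score of the sample for a perturbation $w$ of $h$ is $\int_0^1(w/h)\,dM$, and its variance is $n\int w^2/D_h$. Put $\bar D=1/E(1/D_h)$.

Let $u=\sum u_j\varphi_j$ involve only the indices used in Step 1. Then $\tau u=\sum b_je_j$ for a vector $b$ with $|b|^2=n\sum u_j^2/t_j$. Integration by parts along $b$ and the Cauchy–Schwarz inequality give the van Trees inequality: for every $\psi\in L_2$ and every statistic $U$,
$$
nE(U-\langle\psi,h\rangle)^2\ge\frac{\langle\psi,\tau u\rangle^2}{\int(\tau u)^2/\bar D+(1+o(1))\sum u_j^2/t_j}.
$$
Using $x^2/y\ge2x-y$ and completing the square, we obtain
$$
nE(U-\langle\psi,h\rangle)^2\ge\int\psi^2\bar D-\int\frac{(\tau u-\psi\bar D)^2}{\bar D}-(1+o(1))\sum_j\frac{u_j^2}{t_j}, \tag{17}
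$$
uniformly in $\psi$ and $u$. Note that the factor $1+o(1)$ does not multiply the leading term.

*Step 3: approximation of the noise.* We have $D_h^{-1}=D_{h_n}^{-1}e^{-\int_0^xf}(1+f/h_n)^{-1}$, and the terms linear in $f$ have mean zero. Hence $\bar D=D_{h_n}(1+O(\eta^2/h_n^2))$. By (12),
$$
\|\bar D-D_{h_n}\|_\infty=o(1/W),\qquad \bar D\ge1/(CW). \tag{18}
$$
The functions $D_{h_n}/\tau$ converge in $H^1$. So their partial cosine sums of degree $m$ have $L_2$ error $o(1/m)$, uniformly in $n$. We can therefore choose $m=o(W)$ so that the partial sum $\sigma$ of degree $m$ has error $o(1/W)$. Then $\sigma$ is bounded in $H^1$, and by (18) and the inequality $\tau^2\ge D_{h_*}$,
$$
\int(\tau\sigma-\bar D)^2/\bar D=o(1/W),\qquad \|\sigma\|^2\le d+o(1). \tag{19}
$$

For $\omega_k\le W$ put $a_k=\sum_j\langle\sigma\varphi_k,\varphi_j\rangle^2/t_j$. For each fixed $\delta_2>0$ we have, uniformly in $k$,
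$$
a_k\le C\Big(\frac{k+1}W\Big)^{3/2}\ \text{ for all }k,\qquad a_k\le\frac{d+o(1)}{t_k}\ \text{ if }\omega_k\ge\delta_2W, \tag{20}
$$
with $C$ independent of $\delta_2$. The first bound holds because Hölder's inequality gives $a_k\le CW^{-3/2}\|\sigma\varphi_k\|^{1/2}\|\sigma\varphi_k\|_{H^1}^{3/2}$. For the second, the coefficients of $\sigma\varphi_k$ vanish outside $[k-m,k+m]$, we have $\|\sigma\varphi_k\|=\|\sigma\|$ for $k>m$, and $t$ is continuous and positive.

Put $w_k=t_k/(1+t_k)$ for $\omega_k\le W$, and $w_k=0$ otherwise. In the former case $(1-w_k)^2+w_k^2/t_k=1/(1+t_k)$.

*Step 4: the hazard rate.* For $\delta_2W\le\omega_k\le W$ apply (17) with $\psi=\varphi_k$ and $u=w_k\sigma\varphi_k$. By (9) and (18)–(20), its right side is at least $dw_k-o(1)$, uniformly in $k$. Sum over $k$, take $\delta_2$ small and use (16). This proves (14).

*Step 5: the cumulative hazard.* The indicator of $[0,x]$ and its smoothed version are
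$$
I_x=x\varphi_0+\sum_{k\ge1}\frac{s_k(x)}{\omega_k}\varphi_k,\qquad \tilde I_x=x\varphi_0+\sum_{k\ge1}w_k\frac{s_k(x)}{\omega_k}\varphi_k.
$$
Apply (17) with $\psi=I_x$ and $u=\sigma\tilde I_x$, and integrate over $x$. By (18), the first term gives $V(h_n)+o(1/W)$.

For the second term write
$$
\tau u-I_x\bar D=(\tau\sigma-\bar D)\tilde I_x+\bar D(\tilde I_x-I_x).
$$
The functions $s_k$ are orthonormal, so $\sup_y\int_0^1\tilde I_x(y)^2dx\le C$. By (19), the square of the first summand contributes $o(1/W)$. The square of the second contributes
$$
\sum_{k\ge1}\frac{(1-w_k)^2}{\omega_k^2}\int\bar D\varphi_k^2=d\sum_{k\ge1}\frac{(1-w_k)^2}{\omega_k^2}+o(1/W),
$$
by (9), (18) and the bound $1-w_k\le C(k/W)^{3/2}$. This quantity is $O(1/W)$, so the cross product is $o(1/W)$.

By the triangle inequality, the third term contributes at most
$$
(1+o(1))\Big[a_0^{1/2}+\Big(\sum_{0<\omega_k\le W}w_k^2a_k/\omega_k^2\Big)^{1/2}\Big]^2.
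$$
By (20), $a_0=o(1/W)$, and the indices with $\omega_k<\delta_2W$ add at most $C\delta_2^{1/2}/W$ to the sum. As $\delta_2$ is arbitrary, the second and third terms together are at most
$$
d\sum_{0<\omega_k\le W}\frac1{\omega_k^2(1+t_k)}+d\sum_{\omega_k>W}\frac1{\omega_k^2}+o(1/W).
$$
Passing to integrals and using (16) proves (15). □

**Proof of Theorem 1** The function $(r^2-z^2)(e^z-1)^{2\alpha}$ is strictly log-concave on $(0,r)$, and its logarithmic derivative vanishes exactly when (2) holds.

Apply Lemma 2 with $i=0$ and $h_n=h_*=z_*$. Define $W$ by $(\beta_0+2\varepsilon)dW^{2\alpha+1}/n=q_{z_*}$. Condition (12) holds because $W\le Cn^{1/3}$. By (13), for large $n$ we have $z_*+f>0$ and
$$
\mathcal E(z_*+f)\le cz_*^2+2cz_*\eta+\mathcal E(f)\le Q.
$$
So the prior is supported by $\mathcal S_2$. Use (14) and let $\varepsilon\to0$. □

**Proof of Theorem 2** By continuity it suffices to prove the bound $R_n(q_\mu,d_\mu)(1+o(1))$ for measures $\mu$ with finite support in $(0,r)$. Let $D_\mu$ be the $\mu$-average of the functions $D_h$ with $h\equiv z$. Choose a positive cosine polynomial $\tau$ with $(1-\varepsilon)D_\mu\le\tau^2<D_\mu$ on $[0,1]$. Put $W=W_n(q_\mu,d_\mu)$. For $W^{1/2}\le\omega_j\le W$ set
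$$
t_j=(W/\omega_j)^\alpha-1,\qquad m_j=\mathcal E(\tau\varphi_j),\qquad A=n^{-1}\sum_jt_jm_j.
$$
Uniformly in these $j$ we have $m_j\sim\omega_j^{2\alpha}\|\tau\|^2$. Hence $A\to q_\mu\|\tau\|^2/d_\mu<q_\mu$.

Draw independently a level $z$ from $\mu$, a fair sign, and an index $j$ with probability $t_jm_j/(nA)$. Put
$$
h=z\pm\Big(\frac{q_zA}{q_\mu m_j}\Big)^{1/2}\tau\varphi_j.
$$
The perturbation has zero integral and tends to zero uniformly. So for large $n$ we have $h\in\mathcal S_2$, and the average of $D_h$ is at least $\tau^2$. By the symmetry of the sign and Bessel's inequality, the average of the bracket in (10) is at least
$$
\frac1n\sum_j\big[t_j\|K(\tau\varphi_j)-\tau\varphi_j\|^2+\|K(\tau\varphi_j)\|^2\big]\ge\frac{\|\tau\|^2}n\sum_j\frac{t_j}{1+t_j}\ge(1-\varepsilon-o(1))R_n(q_\mu,d_\mu).
$$
This proves the lower bound.

The functional $\ln q_\mu+2\alpha\ln d_\mu$ is concave in $\mu$. So $\mu$ maximizes it if and only if
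$$
q_z/q_\mu+2\alpha\,d_z/d_\mu\le2\alpha+1\qquad\text{for all }z\in[0,r]. \tag{21}
$$
Thus $R_n^L=R_n^*$ if and only if the point mass at $z_*$ satisfies (21). Put
$$
F(y)=e^{\sqrt y},\qquad \Delta(x,y)=F(y)-F(x)-F'(x)(y-x).
$$
For this point mass, the difference between the two sides of (21) vanishes at $z_*$ together with its derivative. It is therefore a positive multiple of $\Delta(z_*^2,z^2)$.

The function $F$ is strictly concave on $[0,1]$ and strictly convex on $[1,\infty)$. If $z_*\ge1$, then (21) fails at $z=r$. If $z_*<1$, then $\Delta(z_*^2,\cdot)$ is nonpositive up to some point larger than one and positive after it. In both cases (21) is equivalent to its instance $z=r$, which is (4).

Condition (4) holds for $r\le1$, strictly at $r=1$, and it fails when $z_*\ge1$. Further, $z_*$ increases with $r$, and $\partial_x\Delta(x,y)=-F''(x)(y-x)>0$ for $x<1<y$. So failure at one radius implies failure at every larger radius. The set of radii where (4) fails is open, and $z_*=1$ corresponds to $r^2=1+(1-e^{-1})/\alpha$. This gives $r_\alpha$ and its bounds.

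Finally let $r\to\infty$. By (2), $r-z_*\to1/(2\alpha)$, so $q_{z_*}d_{z_*}^{2\alpha}\asymp re^{2\alpha r}$. On the other hand, $\max_\mu q_\mu d_\mu^{2\alpha}\asymp r^2e^{2\alpha r}$: the upper bound is immediate, and equal masses at $0$ and $r$ give the lower bound. This proves the last assertion. Since $z_E\asymp\ln r$, we also obtain the growth of $R_n^*/R_n^E$ stated after Theorem 1. □

**Proof of Theorem 3** Let $h_*\in\mathcal M$ attain the minimum in $\kappa$, and put $\lambda=\lambda(h_*)$ and $d=d(h_*)$. By Lemma 1 there is an admissible $\gamma$ with
$$
2\mathcal E(h_*,\gamma)=1,\qquad V'(h_*)\gamma=\lambda. \tag{22}
$$
Choose a constant $z>0$ with $2z\in\mathcal S$. Put $W=(n/\lambda)^{1/(2\alpha+2)}$ and
$$
s=\frac{(\beta_1+\varepsilon)d}{\lambda W}+\frac{3\varepsilon}{\lambda^{1/2}W},\qquad h_n=\Big(1-\frac\varepsilon W\Big)h_*+\frac\varepsilon Wz-s\gamma.
$$
The function $h_*$ is bounded away from zero on the support of $\gamma$, so $h_n\ge\varepsilon z/W$. Also $\eta\le CW^{-5/4}\ln n$. Hence (12) holds, and Lemma 2 applies with $i=1$.

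We check that $h_n+f\in\mathcal S$. Nonnegativity follows from $\eta=o(1/W)$. For $\mathcal S_1$ we have $\int(h_n+f)\le Q_0-\varepsilon z/W+\eta\le Q_0$. The convexity of $\mathcal E$ and (22) give $\mathcal E(h_n)\le Q-s+O(W^{-2})$. The Cauchy–Schwarz inequality gives $\mathcal E(h_n-h_*,f)=O(W^{-3/2})$. So by (13),
$$
\mathcal E(h_n+f)\le Q-s+\frac{2\varepsilon}{\lambda^{1/2}W}+\frac{(\beta_1+\varepsilon)d}{\lambda W}+O(W^{-3/2})\le Q.
$$

By (22), $V(h_n)\ge v-(\beta_1d+C\varepsilon)/W$ for large $n$, with $C$ independent of $\varepsilon$. Now (15) shows that $n$ times the minimax risk is at least
$$
v-\big[(2\alpha+2)\beta_1d+C\varepsilon\big]/W.
$$
Letting $\varepsilon\to0$ gives (6). □

**Proof of Theorem 4** Apply Lemma 2 with $i=1$ and $h_n=h_*=h_0$, defining $W$ by $(\beta_1+\varepsilon)dW^{2\alpha+1}/n=Q$. Condition (12) holds, and $\eta\le Cn^{-1/4}\ln n\le\rho_n$. So the prior is supported by $\mathcal S_{\rm loc}$. By symmetry, $EV(h)=V(h_0)+O(\eta^2)=V(h_0)+o(1/W)$. Use (15) and let $\varepsilon\to0$. □

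**Proof of Theorem 5** Let $h\in\mathcal S_2$ and $z=\theta_0$. Then $|h|_\alpha^2\le q_z$ and $d(h)=d_z$. By (9) and (10), uniformly in $h$, the MISE is at most
$$
q_zW^{-2\alpha}+2\alpha\beta_0d_zW/n+o(W/n)=R_n^L\Big[\frac{q_z/q_\mu+2\alpha\,d_z/d_\mu}{2\alpha+1}+o(1)\Big].
$$
Apply (21) and Theorem 2. □

For Theorem 6 put $\xi_j=\hat\theta_j-\theta_j$ and $d=d(h)$. For each block define
$$
T=n|\Pi\theta_B|^2/L,\qquad a=n|\Pi\xi_B|^2/L,\qquad b=n\langle\Pi\theta_B,\xi_B\rangle/L,
$$
so that $S=T+2b+a$.

**Lemma 3** *Uniformly on $\mathcal H$, outside an event of probability at most $Ce^{-\ell^2/C}$, the following bounds hold for all blocks and all $j\le J$:*
$$
|\hat d-d|\le\ell^{-2},\quad |a-d|\le\ell^{-2},\quad |b|\le\ell^{-2}\sqrt T,\quad n|\xi_B-\Pi\xi_B|^2\le\ell^2,\quad n\xi_j^2\le\ell^2. \tag{23}
$$

**Proof** We use the following inequality (van de Geer 1995, Lemma 2.1). If a martingale $U$ starts at zero, has jumps bounded by $y$ in absolute value and has predictable variation at most $s^2$, then
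$$
\Pr\big(\sup_t|U_t|\ge x\big)\le2\exp\{-x^2/(2s^2+2xy)\}. \tag{24}
$$
Call an event *negligible* if its probability is at most $Ce^{-\ell^2/C}$. A union of polynomially many such events is negligible.

Put $Y^\dagger=Y^{-1}I(|Y/n-G|\le\ell n^{-1/2})$. This process is predictable and bounded by $C/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the indicator equals one on all of $[0,1]$ outside a negligible event. Define $Z_t(k)=\int_0^tkY^\dagger dM$. Outside that event $\xi_j=Z_1(\varphi_j)$.

A cosine polynomial $k$ of degree at most $J$ satisfies $\|k\|_\infty\le CJ^{1/2}\|k\|$. So (24) shows that for each such nonrandom $k$, outside a negligible event,
$$
\sup_t|Z_t(k)|\le\ell n^{-1/2}\|k\|. \tag{25}
$$
Since $L\ge\ell^9/2$, this gives the last three bounds in (23).

For a nonrandom function $k$ with $0\le k\le2$, inequality (24) also gives
$$
n\int_0^1k(Y^\dagger)^2dN=\int_0^1kD_h+O(\ell n^{-1/2}) \tag{26}
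$$
outside a negligible event. The choice $k=1$ proves the first bound.

For the second bound put $\Phi_t(x)=\sum_{j\in B}Z_t(\varphi_j)\varphi_j(x)$. Integration by parts yields
$$
\sum_{j\in B}Z_1(\varphi_j)^2=2\int_0^1\Phi_{t-}(t)Y^\dagger(t)\,dM(t)+\int_0^1\sum_{j\in B}\varphi_j^2\,(Y^\dagger)^2dN. \tag{27}
$$
By (25) and the grid bound, $\sup_{t,x}|\Phi_t(x)|\le C\ell(L/n)^{1/2}$ outside a negligible event. Truncate the predictable process $\Phi_{t-}(t)$ at this level. The resulting martingale in (27) has jumps $O(\ell L^{1/2}n^{-3/2})$ and predictable variation $O(\ell^2Ln^{-2})$. By (24), its absolute value is at most $\ell^2L^{1/2}/n$ outside a negligible event. Apply (26) and (9) to the last integral in (27). We get $n|\xi_B|^2/L=d+O(\ell^{-5/2})$. Together with the fourth bound in (23), this proves the second. □

**Proof of Theorem 6** Since $|\hat\theta_j|\le\sqrt2\,\hat\Lambda(1)\le C\ell$, all losses are bounded by a power of $n$. The exceptional event of Lemma 3 therefore contributes $O(n^{-2})$ to the risks, and we work under (23).

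*Step 1: the shrinkage factors.* By (23), $|S-d-T|\le\ell^{-2}(1+2\sqrt T)$. Hence the three cases in (8) imply, in turn,
$$
T\le2/\ell,\qquad 1/(2\ell)\le T\le2\ell,\qquad T\ge\ell/2.
$$
In the middle case $S\ge(d+T)/2$, and
$$
\Big|u-\frac d{d+T}\Big|\le\frac{C\ell^{-2}(1+\sqrt T)}{d+T}\le\frac C\ell. \tag{28}
$$

*Step 2: the hazard rate.* The normalized loss in the range of $\Pi$ is
$$
\mathcal L=n|\Pi(\tilde\theta_B-\theta_B)|^2/L=(1-u)^2a-2u(1-u)b+u^2T.
$$
It equals $T$ in the first case and $a$ in the third. In the middle case (23) and (28) give
$$
\mathcal L\le\frac{dT}{d+T}+C\ell^{-2}(1+\sqrt T)\le\frac{dT}{d+T}+\frac C\ell\min(T,1).
$$
Fix $\varepsilon>0$, and put $d'=d+\varepsilon$ and $q'=|h|_\alpha^2+\varepsilon$. In all three cases, and for every real $w$,
$$
\mathcal L\le(1+o(1))\frac{d'T}{d'+T}\le(1+o(1))\big[w^2d'+(1-w)^2T\big].
$$
Let $\omega_B$ be the smallest $\omega_j$ with $j\in B$. Take $W=W_n(q',d')$ and $w=(1-(\omega_B/W)^\alpha)_+$. Summing over the blocks gives
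$$
\sum_BL\mathcal L/n\le(1+o(1))\big[2\alpha\beta_0d'W/n+q'W^{-2\alpha}\big]=(1+o(1))R_n(q',d').
$$
There are $O(\ell^2)$ blocks. So the unshrunk coordinates add $O(\ell^{12}/n)$ to the loss, and the indices $j>J$ add $O(n^{-4\alpha/5})$. As $\varepsilon$ is arbitrary, uniformly on $\mathcal H$,
$$
E_h\|\tilde h-h\|^2\le R_n(|h|_\alpha^2,d(h))+o\big(n^{-2\alpha/(2\alpha+1)}\big).
$$
Together with Theorem 1, this proves both assertions about $\tilde h$.

*Step 3: a risk bound for the cumulative hazard.* Put $y_j=\hat\theta_j-\tilde\theta_j$. In $L_2[0,1]$,
$$
\hat\Lambda-\Lambda=\xi_0x+\sum_{j\ge1}\xi_js_j/\omega_j,\qquad \hat\Lambda-\tilde\Lambda=\sum_{j\ge1}y_js_j/\omega_j.
$$
Since $\langle x,s_j\rangle=\sqrt2(-1)^{j+1}/\omega_j$,
$$
\|\tilde\Lambda-\Lambda\|^2-\|\hat\Lambda-\Lambda\|^2=\sum_{j\ge1}\frac{y_j^2-2y_j\xi_j}{\omega_j^2}+2\sqrt2\,\xi_0\sum_{j\ge1}\frac{(-1)^jy_j}{\omega_j^2}. \tag{29}
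$$
By the definition of $\Pi$, each block contributes zero to the second sum. For $j>J$ we have $y_j=\theta_j+\xi_j$ and $y_j^2-2y_j\xi_j\le\theta_j^2$. By (11), the contribution of these indices to (29) is at most a nonnegative variable with mean
$$
O\big(J^{-4}+n^{-1/2}J^{-5/2}+n^{-1}J^{-1}\big)=O(n^{-7/5}).
$$

Within a block, $1-2/\ell\le(\omega_B/\omega_j)^2\le1$ and $n|\xi_B|^2/L\le C$. So $n$ times the contribution of the block to the first sum in (29) is at most
$$
L\omega_B^{-2}\big[u^2S-2u(a+b)+Cu\sqrt S/\ell\big]\le-L\omega_B^{-2}\,u\,(d-C\ell^{-1/2}). \tag{30}
$$
Here we used that $u>0$ implies $S\le\ell$, $uS\le d+2/\ell$ and $a+b\ge d-C\ell^{-3/2}$. From (11), (29) and (30), uniformly on $\mathcal H$,
$$
nE_h\|\tilde\Lambda-\Lambda\|^2\le V(h)+o(1). \tag{31}
$$

Suppose now that $d$ is bounded away from zero, and let $W\asymp n^\nu$ with $0<\nu\le1/3$. The right side of (30) is then nonpositive, so we may discard the blocks with $\omega_B<\varepsilon W$. For the remaining blocks $\sum L\omega_B^{-2}=O(1/W)$. Step 1 gives $u\ge d/(d+T)-C/\ell$ in all three cases. For every real $k$,
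$$
\frac{d^2}{d+T}\ge(2k-k^2)d-k^2T.
$$
Take $k=\min\{1,(\omega_B/W)^{\alpha+1}\}$. Then
$$
L\omega_B^{-2}k^2T\le nW^{-2\alpha-2}\sum_{j\in B}\omega_j^{2\alpha}\theta_j^2.
$$
Since $J/W\to\infty$,
$$
W\sum_{\omega_B\ge\varepsilon W}\frac{L(2k-k^2)}{\omega_B^2}\to\frac1\pi\Big[\int_\varepsilon^1(2x^{\alpha-1}-x^{2\alpha})\,dx+1\Big]\ge(2\alpha+2)\beta_1-\varepsilon.
$$
Put $q(h)=\sum_{\omega_j>W^{3/4}}\omega_j^{2\alpha}\theta_j^2$. As $\varepsilon$ is arbitrary, we conclude that
$$
nE_h\|\tilde\Lambda-\Lambda\|^2\le V(h)+\frac{n\,q(h)}{W^{2\alpha+2}}-\frac{(2\alpha+2)\beta_1d(h)}W+o(1/W), \tag{32}
$$
uniformly over $h\in\mathcal H$ with $d(h)$ bounded away from zero.

On $\mathcal S_{\rm loc}$ we have $q(h)\le Q+o(1)$ and $d(h)=d(h_0)+o(1)$. The choice $W^{2\alpha+1}=nQ/(\beta_1d(h_0))$ in (32) shows that $\tilde\Lambda$ attains (7).

*Step 4: the global classes.* It suffices to prove the upper bound along an arbitrary sequence $h_n\in\mathcal S$. By compactness, after passing to a subsequence, we may assume that $h_n\to h_*$ uniformly. If $h_*\notin\mathcal M$, then (31) is enough.

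Let $h_*\in\mathcal M$ and $\lambda=\lambda(h_*)$. Fix $\lambda'\in(0,\lambda)$, and put $W=(n/\lambda')^{1/(2\alpha+2)}$ and $q_n=q(h_n)$. We claim that
$$
V(h_n)+\lambda'q_n\le v+o(1/W). \tag{33}
$$
To prove this, smooth $h_n$ by the heat kernel with reflecting boundaries:
$$
\bar h_n=\sum_j\exp(-\omega_j^2W^{-4/3})\langle h_n,\varphi_j\rangle\varphi_j.
$$
This kernel is positive, so $\bar h_n\ge0$. Also $\int\bar h_n=\int h_n$, $\bar h_n\to h_*$ uniformly, and
$$
\mathcal E(\bar h_n)\le Q-(1-o(1))q_n. \tag{34}
$$
The cumulative hazards of $\bar h_n$ and $h_n$ are within $W^{-4/3}|h_n|_1$ of each other in $L_2$. Hence $V(\bar h_n)=V(h_n)+o(1/W)$. Since $\mathcal E(h_*)=Q$, Fatou's lemma and (34) give $q_n\to0$.

Take $\gamma$ as in (22), and put $s=(\lambda'/\lambda)^{1/2}q_n$. Then $\mathcal E(\bar h_n+s\gamma)=\mathcal E(\bar h_n)+s(1+o(1))\le Q$. Moreover, $\bar h_n+s\gamma$ is nonnegative for large $n$ and has the same integral as $h_n$. So it belongs to $\mathcal S$, and
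$$
v\ge V(\bar h_n+s\gamma)=V(\bar h_n)+s(\lambda+o(1))\ge V(\bar h_n)+\lambda'q_n.
$$
This proves (33). Inserting it in (32) gives
$$
nE_{h_n}\|\tilde\Lambda-\Lambda\|^2\le v-(2\alpha+2)\beta_1d(h_*)(\lambda'/n)^{1/(2\alpha+2)}(1+o(1)).
$$
Let $\lambda'\uparrow\lambda$ and note that $(2\alpha+2)\beta_1d(h_*)\lambda^{1/(2\alpha+2)}\ge\kappa$. Theorem 3 gives the reverse inequality for the maximal risk. □
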